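\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supn}[1]{\lVert #1\rVert_\infty}

\title{A Direct Proof of the Poisson Tangent Limit\\
for Sampled Bellman Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
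\maketitle

\begin{abstract}
Let the controller of a discounted Markov decision process choose, at
every step, among $N$ actions sampled afresh from a continuous action
space. Dai and Zhang proved that the resulting loss of value, suitably
rescaled, converges to the fixed point of a nonlinear operator defined by
a marked Poisson process. Their proof rests on weak convergence of point
processes. This paper proves the same theorem, in full generality,
without that step. A candidate beats a given level exactly when its
Bellman deficiency falls below an action-dependent threshold. One change
of variables gives the asymptotic probability of this event, and the
theorem follows by dominated convergence and the contraction inequality.
Under a support condition, the argument also covers states with different
exponents and several optimal actions, a case left open by Dai and Zhang.
\end{abstract}

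\section{Introduction}
\label{sec:intro}

Take a discounted Markov decision process (MDP) with finitely many states
and continuous actions, and restrict the controller at each step to a
fresh i.i.d.\ sample of $N$ actions. The restriction lowers the optimal
value from $V^\star$ to $V_N$. How fast does the gap close, and with what
leading constant?

Dai and Zhang \cite[Theorem~5.3]{DZ} answered both questions when the
optimal actions form finitely many smooth manifolds, near which the loss
and the sampling density obey power laws. If all states have the same
critical exponent $\alpha$, then
\[
N^{1/\alpha}(V^\star-V_N)\longrightarrow h^\star,
\]
where $h^\star$ is the fixed point of an operator $\Psi$ given by an
expected minimum over a marked Poisson process. The difficulty is that
optimal actions may have different transition kernels, so the best
candidate need not be the one with the smallest one-step loss. The proof
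in \cite{DZ}, which appears to be the only one available, therefore marks
each candidate with its projection onto the optimal set, proves that the
whole marked sample converges as a point process, and then extracts the
expected minimum from that convergence.

The model goes back to the stochastic action sets of Boutilier et al.\
\cite{Boutilier} and the expected-max operator of Ghasemipour,
Schuurmans, and Gu \cite{EMaQ}. For a single state it is pure random
search, whose Weibull limit was used by de~Haan \cite{deHaan};
convergence of moments of sample extremes is treated by Pickands
\cite{Pickands}. Dilation normal to a manifold of minimizers is a
standard part of Laplace's method; see Hwang \cite{Hwang} and, for
general homogeneous models, Ievlev \cite{Ievlev}. Describing an
extreme-value limit by the probability of staying on one side of a
function is familiar from max-stable processes \cite{GHV}. The passage
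from pointwise convergence of contractions to convergence of their fixed
points is due to Bonsall \cite{Bonsall}; see also \cite{Nadler}.

The proof below uses these classical devices and one observation. A
candidate $u$ is ranked by $\eps^{-1}\Delta(u)+b(u)$, where $\Delta$ is
its one-step loss, $b$ is a continuous future cost, and
$\eps=N^{-1/\alpha}$. Now
\begin{equation}
\{\eps^{-1}\Delta+b<t\}=\{\Delta<\eps\varphi\},\qquad \varphi=t-b,
\label{eq:idea}
\end{equation}
and the dilation that measures $\{\Delta<\eps\}$ measures
$\{\Delta<\eps\varphi\}$ with no extra work. Once the transition kernels
have been moved into the threshold $\varphi$, there are no marks to
track. What remains is the minimum of $N$ i.i.d.\ real random variables.

\paragraph{Contributions}
\begin{enumerate}
\item[(i)] \emph{A short proof of the tangent limit.}
Theorem~\ref{thm:main} is the main theorem of \cite{DZ}. Its entire proof
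consists of Proposition~\ref{prop:volume} and the three steps of
Section~\ref{sec:main}. The setting, the rescaled operator, and the
closing contraction inequality are taken from \cite{DZ}, but no result of
that paper is assumed. Remark~\ref{rem:compare} compares the two proofs.
\item[(ii)] \emph{Heterogeneous exponents with ties.}
Under a support condition, which is automatic for isolated optima, the
same steps identify the limit when the exponent varies with the state
and the optimal actions are not unique (Theorem~\ref{thm:hetero}). This
extension is not needed for (i).
\end{enumerate}

\paragraph{Organization and notation}
Section~\ref{sec:model} recalls the model, Section~\ref{sec:geometry}
measures the sets \eqref{eq:idea}, Section~\ref{sec:tangent} proves the
main theorem, and Section~\ref{sec:hetero} gives the extension.
Functions on the state space $\X=\{1,\dots,n\}$ are vectors in $\R^n$,
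with the sup norm $\supn{\cdot}$. The Euclidean norm is $|\cdot|$, and
$a_+=\max\{a,0\}$.

\section{The Sampled Bellman Model}
\label{sec:model}

Each state $x$ has a nonempty compact action space
$\U_x\subset\R^{d_x}$, a continuous reward $R_x:\U_x\to\R$, transition
probabilities $p_{xy}(u)$ continuous in $u$, and a Borel probability
measure $\mu_x$ on $\U_x$. (In \cite{DZ} the measure $\mu_x$ has full
support; this will not be needed.) Fix $\beta\in(0,1)$ and write
\[
P_{x,u}V=\sum_{y\in\X}p_{xy}(u)V(y),\qquad
Q_V(x,u)=R_x(u)+\beta P_{x,u}V .
\]
With $U_{x,1},\dots,U_{x,N}$ i.i.d.\ of law $\mu_x$, the exact and
sampled Bellman operators are
\[
(\T V)(x)=\max_{u\in\U_x}Q_V(x,u),\qquad
(\T_NV)(x)=\E\max_{1\le i\le N}Q_V(x,U_{x,i}).
\]
Both are $\beta$-contractions, because
$|Q_V-Q_W|\le\beta\supn{V-W}$. Their fixed points are $V^\star$ and
$V_N$.

\section{Volume of Near-Optimal Actions}
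\label{sec:geometry}

\subsection{Deficiency and Geometric Regularity}

The \emph{Bellman deficiency}
$\Delta_x(u)=V^\star(x)-Q_{V^\star}(x,u)$ is continuous and nonnegative.
Its zero set $\A_x^\star$ is the nonempty set of optimal actions.

The hypothesis is phrased in tubular coordinates \cite{Foote,Gray}. Let
$\M\subset\R^d$ be a compact embedded $C^2$ submanifold without boundary,
with normal space $\nu_z$ at $z\in\M$. For small $\rho>0$, tubular
coordinates are a $C^1$ diffeomorphism $\Theta$ from
$\{(z,v):z\in\M,\ v\in\nu_z,\ |v|<\rho\}$ onto an open neighborhood of
$\M$, called a tube, such that
\[
\Theta(z,0)=z,\qquad du=J(z,v)\,dv\,dz,\qquad
J(z,v)\to1\ \text{ uniformly as }v\to0 .
\]
Here $dz$ is Hausdorff measure of dimension $\dim\M$. The standard choice
is $\Theta(z,v)=z+v$.

\begin{assumption}[{\cite[Assumption~3.1]{DZ}}]
\label{ass:G}
Each $\A_x^\star$ is a finite disjoint union of compact embedded $C^2$
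submanifolds $\M_{xj}$ without boundary, called strata, which lie in the
interior of $\U_x$ and have codimensions $m_{xj}\ge1$. Near each stratum,
$\mu_x$ has a density $f$, and, with the indices $x,j$ suppressed,
\begin{equation}
\Delta(\Theta(z,v))=q_z(v)+o(|v|^{r}),\qquad
f(\Theta(z,v))=\gamma_z(v)+o(|v|^{\eta})
\label{eq:local}
\end{equation}
as $v\to0$, uniformly in $z$ and in the direction of $v$. Here:
\begin{enumerate}
\item[(i)] $r>0$; $q_z(v)$ is continuous in $(z,v)$, positive for
$v\ne0$, and satisfies $q_z(av)=a^rq_z(v)$ for $a>0$;
\item[(ii)] $\eta>-m$; $\gamma_z(v)=|v|^\eta g(z,v/|v|)$, where $g$ is
continuous on the unit normal bundle, nonnegative, and not identically
zero.
\end{enumerate}
\end{assumption}

Attach to the stratum $\M_{xj}$ the exponent and the measure
\begin{equation}
\alpha_{xj}=\frac{m+\eta}{r},\qquad
\sigma_{xj}(dz)=
\Bigl(\int_{\nu_z}\one\{q_z(w)\le1\}\,\gamma_z(w)\,dw\Bigr)\,dz .
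\label{eq:sigma}
\end{equation}
Since the unit normal bundle is compact, $g$ is bounded and
$q_z(w)/|w|^r$ lies between two positive constants. Hence $\sigma_{xj}$
is finite, as $\eta>-m$, and nonzero, as $g>0$ on a nonempty open set.
The critical exponent and measure of the state $x$ are
\[
\alpha_x=\min_j\alpha_{xj},\qquad
\sigma_x=\sum_{j:\,\alpha_{xj}=\alpha_x}\sigma_{xj}.
\]

\subsection{The Volume Law with a Variable Threshold}

\begin{proposition}[Variable-threshold volume law]
\label{prop:volume}
Under Assumption~\ref{ass:G}, for every state $x$ and every continuous
$\varphi:\U_x\to\R$,
\begin{equation}
\lim_{\eps\downarrow0}\ \eps^{-\alpha_x}\,\mu_x\{\Delta_x<\eps\varphi\}
=\int\varphi_+^{\alpha_x}\,d\sigma_x .
\label{eq:volume}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:local}, the strata have disjoint tubes $W_j\subset\U_x$, of
a small radius $\rho$, on which $\Delta_x\ge c|v|^r$ and
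$fJ\le C|v|^\eta$ for $v\neq0$, with constants $c,C>0$. Off the tubes,
$\Delta_x$ is bounded away from zero by compactness. So for small $\eps$
the set $\{\Delta_x<\eps\varphi\}$ lies in their union.

In $W_j$ substitute $v=\delta w$ with $\delta=\eps^{1/r}$, and write
$u_\delta=\Theta(z,\delta w)$. Since
$\eps^{\alpha_{xj}}=\delta^{m+\eta}$,
\[
\frac{\mu_x(W_j\cap\{\Delta_x<\eps\varphi\})}{\eps^{\alpha_{xj}}}
=\int_{\M_{xj}}\int_{|w|<\rho/\delta}
\one\Bigl\{\frac{\Delta_x(u_\delta)}{\delta^{r}}<\varphi(u_\delta)\Bigr\}
\frac{f(u_\delta)}{\delta^{\eta}}\,J(z,\delta w)\,dw\,dz .
\]
The integrand is bounded by the integrable function
$C|w|^\eta\,\one\{c|w|^r\le\max|\varphi|\}$. By \eqref{eq:local} it tends
to $\one\{q_z(w)\le\varphi(z)\}\gamma_z(w)$ whenever $w\ne0$ and
$q_z(w)\ne\varphi(z)$. This holds almost everywhere, because $q_z$ is
strictly increasing along each ray. Dominated convergence gives
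\begin{equation}
\frac{\mu_x(W_j\cap\{\Delta_x<\eps\varphi\})}{\eps^{\alpha_{xj}}}
\longrightarrow
\int_{\M_{xj}}\int_{\nu_z}\one\{q_z(w)\le\varphi(z)\}\gamma_z(w)\,dw\,dz
=\int\varphi_+^{\alpha_{xj}}\,d\sigma_{xj}.
\label{eq:tube}
\end{equation}
For the equality, replace $w$ by $\varphi(z)^{1/r}w$ where
$\varphi(z)>0$; elsewhere the inner integral is zero. Multiplying
\eqref{eq:tube} by $\eps^{\alpha_{xj}-\alpha_x}$ and summing over $j$
proves \eqref{eq:volume}.
\end{proof}

\section{The Tangent Bellman Equation}
\label{sec:tangent}

\subsection{The Rescaled Operator and Its Limit}

Suppose that $\alpha_x=\alpha$ for all $x$, and put
$\eps_N=N^{-1/\alpha}$. In the coordinates $V=V^\star-\eps_Nh$, the
operator $\T_N$ becomes
$\Phi_Nh=\eps_N^{-1}[V^\star-\T_N(V^\star-\eps_Nh)]$, that is,
\begin{equation}
(\Phi_Nh)(x)=\E\min_{1\le i\le N}
\bigl\{\eps_N^{-1}\Delta_x(U_{x,i})+\beta P_{x,U_{x,i}}h\bigr\}.
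\label{eq:Phi}
\end{equation}
Thus $\Phi_N$ is a $\beta$-contraction with fixed point
$h_N=N^{1/\alpha}(V^\star-V_N)$.

Let $\Pi_x$ be a Poisson process on $[0,\infty)\times\A_x^\star$ with
intensity $\Lambda_x(ds,du)=\alpha s^{\alpha-1}ds\,\sigma_x(du)$. The
tangential operator of \cite{DZ} is
\begin{equation}
(\Psi h)(x)=\E\inf_{(s,u)\in\Pi_x}\{s+\beta P_{x,u}h\}.
\label{eq:Psi}
\end{equation}
The only property of $\Pi_x$ used below is part of its definition: it has
no point in a Borel set $G$ with probability $e^{-\Lambda_x(G)}$.

\subsection{The Main Theorem}
\label{sec:main}

\begin{theorem}[{Poisson tangent limit, \cite[Theorem~5.3]{DZ}}]
\label{thm:main}
Let Assumption~\ref{ass:G} hold with $\alpha_x=\alpha$ for every $x$.
Then $\Psi$ is a $\beta$-contraction of $\R^n$, and its unique fixed
point $h^\star$ satisfies
\[
\supn{N^{1/\alpha}(V^\star-V_N)-h^\star}\longrightarrow0 .
\]
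\end{theorem}

\begin{proof}
Fix $x\in\X$ and $h\in\R^n$. Put $b(u)=\beta P_{x,u}h$ and $B=\supn h$,
so that $b$ is continuous and $|b|\le B$. Let $Y_N$ be the minimum in
\eqref{eq:Phi} and $Y$ the infimum in \eqref{eq:Psi}. Both are at least
$-B$.

\emph{Step 1: survival functions.}
Let $t\in\R$. By independence, and by Proposition~\ref{prop:volume} with
$\varphi=t-b$ and $\eps_N^{-\alpha}=N$,
\begin{equation}
\begin{aligned}
\Prob(Y_N\ge t)&=\bigl(1-\mu_x\{\Delta_x<\eps_N(t-b)\}\bigr)^N\\
&\longrightarrow\exp\Bigl\{-\int(t-b)_+^\alpha\,d\sigma_x\Bigr\}
=\Prob(Y\ge t).
\end{aligned}
\label{eq:survival}
\end{equation}
The last equality holds because $Y\ge t$ means that $\Pi_x$ has no point
in $\{(s,u):s<t-b(u)\}$, a set of intensity
$\int(t-b)_+^\alpha\,d\sigma_x$.

\emph{Step 2: expectations.}
There is $\kappa>0$ such that
\begin{equation}
\mu_x\{\Delta_x\ge s\}\le e^{-\kappa s^\alpha}\qquad\text{for all }s>0 .
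\label{eq:tail}
\end{equation}
Indeed, $\mu_x\{\Delta_x<s\}/s^\alpha$ is bounded away from zero near
$s=0$, by Proposition~\ref{prop:volume} with $\varphi=1$. Its numerator
is nondecreasing, so it is at least some $\kappa>0$ on all of
$(0,\max\Delta_x]$. On that interval \eqref{eq:tail} follows from
$1-a\le e^{-a}$, and beyond it the left side is zero. Hence, for $t>B$
and every $N$,
\[
\Prob(Y_N\ge t)\le\bigl(\mu_x\{\Delta_x\ge\eps_N(t-B)\}\bigr)^N
\le e^{-\kappa(t-B)^\alpha}.
\]
Dominated convergence now gives
\[
(\Phi_Nh)(x)=-B+\int_{-B}^\infty\Prob(Y_N\ge t)\,dt
\longrightarrow-B+\int_{-B}^\infty\Prob(Y\ge t)\,dt=(\Psi h)(x),
\]
and the limit is finite.

\emph{Step 3: fixed points.}
As a pointwise limit of $\beta$-contractions, $\Psi$ is a
$\beta$-contraction, so it has a unique fixed point $h^\star$. Then
\[
\supn{h_N-h^\star}=\supn{\Phi_Nh_N-\Psi h^\star}
\le\beta\supn{h_N-h^\star}+\supn{\Phi_Nh^\star-\Psi h^\star}.
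\]
The last term tends to zero by Step~2, and $\beta<1$. Therefore
$h_N\to h^\star$.
\end{proof}

\begin{remark}[Comparison with the original proof]
\label{rem:compare}
To reach the limit \eqref{eq:survival}, the proof in \cite{DZ} goes
through five stages:
\begin{enumerate}
\item[(a)] a volume law with constant threshold (Proposition~3.2 there);
\item[(b)] its localization to continuity sets of marks (equation~(4.1));
\item[(c)] convergence of the marked point processes, by a partition
argument and Laplace functionals (Proposition~4.1 and the Supplement);
\item[(d)] replacement of each candidate by its projection onto
$\A_x^\star$, with an error bound (Lemma~5.2, Step~1);
\item[(e)] the continuous mapping theorem in the vague topology, applied
to the event that a set contains no point (same step).
\end{enumerate}
Proposition~\ref{prop:volume} above uses the dilation of (a) and is no
harder to prove. It gives the probability in (e) directly, so (b)--(e)
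all disappear. In addition, \eqref{eq:tail} merges the two tail regimes
of \cite[Lemma~4.4]{DZ} into one bound, which makes moment estimates
unnecessary. The point-process limit and the selection theorems of
\cite{DZ} are separate results and are not reproved here.
\end{remark}

\subsection{A Deterministic Form of the Limit Equation}

\begin{corollary}[Integral equation and resolvent]
\label{cor:integral}
Under the hypotheses of Theorem~\ref{thm:main}, $h^\star$ is the unique
nonnegative solution of
\begin{equation}
h(x)=\int_0^\infty
\exp\Bigl\{-\int(t-\beta P_{x,u}h)_+^\alpha\,\sigma_x(du)\Bigr\}\,dt,
\qquad x\in\X .
\label{eq:integral}
\end{equation}
If $\A_x^\star=\{u_x^\star\}$ for every $x$, then, as in
\cite[Corollary~5.5]{DZ}, $h^\star=(I-\beta P^\star)^{-1}c$, where
$P^\star_{xy}=p_{xy}(u_x^\star)$ and
$c_x=\sigma_x(\A_x^\star)^{-1/\alpha}\,\Gamma(1+1/\alpha)$.
\end{corollary}

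\begin{proof}
If $h\ge0$, then $Y\ge0$, so by \eqref{eq:survival} the right side of
\eqref{eq:integral} is $(\Psi h)(x)$. In particular $\Psi$ preserves the
closed set $\{h\ge0\}$, which therefore contains $h^\star$. With a unique
optimal action, splitting the integral at $t=\beta(P^\star h)(x)$ gives
the value $\beta(P^\star h)(x)+c_x$.
\end{proof}

\section{Heterogeneous Exponents with Several Optimal Actions}
\label{sec:hetero}

When the exponents $\alpha_x$ differ, the limit is found in
\cite[Theorem~7.1]{DZ} for unique optimal actions, and the case of
several is left open \cite[Remark~7.3]{DZ}. The argument above reaches
this case because \eqref{eq:tube} holds for each stratum separately.

Set $\alpha=\max_x\alpha_x$, define $\eps_N$ and $\Phi_N$ with this
exponent, and let
\[
S_x=\bigcup_{j:\,\alpha_{xj}<\alpha}\M_{xj},\qquad
\bar\sigma_x=\sum_{j:\,\alpha_{xj}=\alpha}\sigma_{xj}.
\]
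Let $\bar\Pi_x$ be a Poisson process with intensity
$\alpha s^{\alpha-1}ds\,\bar\sigma_x(du)$, which may be zero, and put
\begin{equation}
(\bar\Psi h)(x)=\E\inf\bigl\{s+\beta P_{x,u}h:\
(s,u)\in\bar\Pi_x\cup(\{0\}\times S_x)\bigr\}.
\label{eq:Psibar}
\end{equation}
In words, the actions in $S_x$ are available at no cost on the scale
$\eps_N$.

\begin{theorem}[Tangent limit at the slowest scale]
\label{thm:hetero}
Let Assumption~\ref{ass:G} hold, and suppose that the support of
$\sigma_{xj}$ is all of $\M_{xj}$ whenever $\alpha_{xj}<\alpha$. Then
$\bar\Psi$ is a $\beta$-contraction of $\R^n$, and
$N^{1/\alpha}(V^\star-V_N)$ converges to its fixed point.
\end{theorem}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:main}, with $Y$ now
the infimum in \eqref{eq:Psibar}. Let $\tau=\min_{S_x}b$, with
$\tau=\infty$ if $S_x$ is empty, and let $\varphi=t-b$.

If $t>\tau$, then $\varphi$ is positive somewhere on a stratum with
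$\alpha_{xj}<\alpha$. By the support condition, the limit \eqref{eq:tube}
for that stratum is positive. Hence
$N\mu_x\{\Delta_x<\eps_N\varphi\}\to\infty$, and
$\Prob(Y_N\ge t)\to0=\Prob(Y\ge t)$.

If $t<\tau$, then $\varphi<0$ on sufficiently thin tubes around the
strata in $S_x$, so these tubes do not meet
$\{\Delta_x<\eps_N\varphi\}$. The other strata have
$\alpha_{xj}\ge\alpha$, and \eqref{eq:tube} gives
$N\mu_x\{\Delta_x<\eps_N\varphi\}\to\int\varphi_+^\alpha\,d\bar\sigma_x$.
As in \eqref{eq:survival}, $\Prob(Y_N\ge t)\to\Prob(Y\ge t)$.

So the conclusion of Step~1 holds for every $t\ne\tau$. Since
$\alpha_x\le\alpha$, the ratio $\mu_x\{\Delta_x<s\}/s^\alpha$ is still
bounded away from zero near $s=0$. Steps~2 and~3 now apply with
$\bar\Psi$ in place of $\Psi$.
\end{proof}

\begin{remark}[The support condition]
The condition holds for a stratum that is a single point, and for any
stratum with $g>0$. With unique optimal actions, \eqref{eq:Psibar}
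reduces to
$(\bar\Psi h)(x)=c_x\one\{\alpha_x=\alpha\}+\beta(P^\star h)(x)$, which
recovers \cite[Theorem~7.1(i)]{DZ}. No claim is made when the condition
fails.
\end{remark}

\section{Conclusion}

The leading term of the value gap is determined by the masses of the sets
$\{\Delta_x<\eps\varphi\}$, and a single dilation computes them. The
Poisson process is needed only to name the limit, which can equally be
defined by \eqref{eq:integral}. The geometry enters the proof of
Theorem~\ref{thm:main} only through \eqref{eq:volume}. Extending the
theorem to optimal sets with boundaries or corners therefore reduces to
establishing that one limit, with a finite nonzero measure $\sigma_x$.

\begin{thebibliography}{99}

\bibitem{Bonsall}
F.~F. Bonsall, \emph{Lectures on Some Fixed Point Theorems of Functional
Analysis}, Tata Institute of Fundamental Research, Bombay, 1962.

\bibitem{Boutilier}
C.~Boutilier et al., \emph{Planning and learning with stochastic action
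sets}, in Proceedings of the 27th International Joint Conference on
Artificial Intelligence, 2018.

\bibitem{DZ}
M.-Z. Dai and C.~Zhang, \emph{Poisson tangent limits and critical policy
switching for sampled Bellman operators}, arXiv:2608.11549, 2026.

\bibitem{deHaan}
L.~de~Haan, \emph{Estimation of the minimum of a function using order
statistics}, J. Amer. Statist. Assoc., 76 (1981), pp.~467--469.

\bibitem{Foote}
R.~L. Foote, \emph{Regularity of the distance function}, Proc. Amer.
Math. Soc., 92 (1984), pp.~153--155.

\bibitem{EMaQ}
S.~K.~S. Ghasemipour, D.~Schuurmans, and S.~S. Gu, \emph{EMaQ:
Expected-max Q-learning operator for simple yet effective offline and
online RL}, in Proceedings of the 38th International Conference on
Machine Learning, 2021; arXiv:2007.11091.

\bibitem{GHV}
E.~Gin\'e, M.~G. Hahn, and P.~Vatan, \emph{Max-infinitely divisible and
max-stable sample continuous processes}, Probab. Theory Related Fields,
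87 (1990), pp.~139--165.

\bibitem{Gray}
A.~Gray, \emph{Tubes}, 2nd ed., Birkh\"auser, Basel, 2004.

\bibitem{Hwang}
C.-R. Hwang, \emph{Laplace's method revisited: Weak convergence of
probability measures}, Ann. Probab., 8 (1980), pp.~1177--1182.

\bibitem{Ievlev}
P.~Ievlev, \emph{Laplace asymptotics near stratified minimum sets},
arXiv:2608.02626, 2026.

\bibitem{Nadler}
S.~B. Nadler, Jr., \emph{Sequences of contractions and fixed points},
Pacific J. Math., 27 (1968), pp.~579--585.

\bibitem{Pickands}
J.~Pickands III, \emph{Moment convergence of sample extremes}, Ann. Math.
Statist., 39 (1968), pp.~881--889.

\end{thebibliography}

\end{document}
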